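# The Sample Complexity of Probably Approximately Optimal Query Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In probably approximately optimal query optimization (PAO), an optimizer samples $m$ predicates of unknown selectivity and must return, with probability $\delta$, a plan within factor $\alpha$ of the optimum. For equal selectivities $a$ and fixed $\alpha,\delta$, Trummer and Koch bound the number of samples by $O(m^3\log m/a^2)$. They give no lower bound.

We determine the worst-case sample complexity of PAO up to universal constants, for unequal selectivities and for every class of cost models defined by a convex sensitivity set. The upper bound needs one optimizer call. The lower bound holds for all adaptive algorithms, provided that the selectivities are bounded away from one and $\alpha$ is not too large. For equal selectivities, the complexity is $\Theta(m^3\log m/a)$ under the assumption of Trummer and Koch. It is $\Theta(m^3/a)$ for star queries, $\Theta(m^{5/2}/a)$ for clique queries, and $\Theta(m^2/a)$ for chain queries without cross products. We also give a formula for every join graph.

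## 1. Introduction

Statistics say little about a predicate that is implemented by external code or answered by crowd workers. Its selectivity has to be measured on samples, and each sample costs time or money. How many samples does it take to choose a good plan, and how should they be divided among the predicates?

Trummer and Koch [1] formalized this question as PAO. Throughout, we write
$$\varepsilon=\ln\alpha,\qquad \eta=1-\delta,\qquad \Lambda=\ln(2/\eta).$$
Their main result [1, Theorem 2] assumes that scaling all selectivities by $f\ge1$ scales plan cost by at most $f^m$. They call this the maximal sensitivity assumption (MSA). For equal selectivity means $a$, their bound is
$$\frac{m\ln\big(2/(1-\delta^{1/m})\big)}{2a^2\,(1-\alpha^{-1/(2m)})^2}.$$
This has order $m^3(\ln m+\Lambda)/(a\varepsilon)^2$ when $\varepsilon\le m$ and $\delta\geq3/4$.

Known tools remove one factor $1/a$. One estimates each selectivity to relative error of order $\varepsilon/m$ by inverse sampling [2, 3] and takes a union bound. We call this the *baseline*. It is the best bound for PAO that we know how to read off from the literature.

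Both approaches confine the selectivities to a cube, and so they prepare for all errors to point in the worst direction together. We instead fit the confidence region to the way selectivities enter the cost. This gives a bound $\Psi$, defined in Section 3, that we prove optimal. The table shows its values for equal selectivities, in units of $1/(a\varepsilon^2)$.

| Setting | Samples |
|---|---|
| Trummer and Koch | $O(m^3(\ln m+\Lambda)/a)$ |
| Baseline | $O(m^3(\ln m+\Lambda))$ |
| MSA only | $\Theta(m^3(\ln m+\Lambda))$ |
| Multilinear costs; star queries | $\Theta(m^3+m^2\Lambda)$ |
| Clique queries | $\Theta(m^{5/2}+m^2\Lambda)$ |
| Chain queries, no cross products | $\Theta(m^2\Lambda)$ |

With unequal selectivities, the gain over the baseline can have order $m^2\log m$.

We make three contributions:

- We give an algorithm that takes $O(\Psi)$ samples in expectation, knows nothing about the selectivities in advance, and calls the optimizer once (Theorems 1 and 2).
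- We prove a matching lower bound for adaptive algorithms with unlimited optimizer calls (Theorem 3). For star queries, it already holds for a textbook cost function (Theorem 5).
- We evaluate $\Psi$ under the MSA, for multilinear costs, and for all join graphs (Theorem 4).

Section 2 covers related work and Section 3 the model. Section 4 presents the algorithm and proves it correct. Section 5 contains the sample bounds.

## 2. Related Work

The closest work is that of Trummer and Koch [1], whose problem and optimizer interface we use. Their analysis treats the sample means as fixed and equal, and it assumes that a search for a near-optimality cube succeeds. We need neither assumption. Their algorithm relies on the MSA only for efficiency, whereas ours relies on a sensitivity bound for correctness. Section 4.3 removes this difference in the MSA case. Our pilot phase is their initialization, which follows Karanasos et al. [4].

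Moerkotte et al. [5] bound plan cost in terms of multiplicative cardinality errors, and the last step of Theorem 1 is an argument of that kind. Li et al. [6] bound such errors under uniform sampling. Dagum et al. [2] and Huber [3] estimate a single mean to a given relative error with an optimal order of samples. We use Huber's sampling procedure.

Combinatorial pure exploration asks for a good decision from samples of individual parameters, with linear [7] or nonlinear [8] objectives. We take the idea of allocating samples by Gaussian width from Katz-Samuels et al. [9]. They treat linear objectives, and their width lower bound applies to non-interactive maximum likelihood estimation. Maiti et al. [10] characterize non-adaptive $\varepsilon$-best arm identification in linear bandits by a Gaussian width, and they show that adaptivity can gain a polynomial factor there. We treat classes of nonlinear costs, with noise levels that depend on the unknown parameters. For these classes we prove that the width bound holds for adaptive algorithms too.

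Several ingredients of our proofs are classical. Lemma 1 is the one-dimensional form of Caffarelli's contraction theorem [11]. Using a Gaussian prior to neutralize adaptivity is standard in information-based complexity [12]. The width estimate for join graphs resembles known estimates for the $\infty\to1$ norm of a random matrix [13]. Theorem 5 uses Assouad's method [14].

## 3. Model and Assumptions

A query has finitely many plans and $m$ predicates with unknown selectivities $t\in(0,1]^m$. Sampling predicate $i$ returns an independent Bernoulli($t_i$) value. Plan $p$ has cost $C(p,s)>0$ at selectivity vector $s$, and BestPlan($s$) returns a cheapest plan at $s$. For $\alpha>1$ and $\delta\in(0,1)$, an algorithm *solves PAO at $t$* if, with probability at least $\delta$, it returns an *$\alpha$-optimal* plan, meaning a plan $p$ with $C(p,t)\le\alpha\min_{p'}C(p',t)$.

Logarithms, exponentials and products of vectors are taken coordinatewise. The vector $g$ is standard Gaussian, and $\varphi,\Phi$ are the standard normal density and distribution function. Constants hidden in $O$, $\Omega$ and $\asymp$ are universal.

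**Sensitivity.** A *sensitivity set* is a compact convex set $K\subset[0,\infty)^m$ that contains $0$ and $\kappa e_1,\dots,\kappa e_m$ for some $\kappa>0$. Put
$$h(z)=\max_{u\in K}\langle u,z\rangle,\qquad \|z\|=\max(h(z),h(-z)).$$
Then $\|\cdot\|$ is a norm with $\|z\|\ge\kappa\|z\|_\infty$. A query is *$K$-sensitive* if
$$\ln C(p,s')-\ln C(p,s)\le h(\ln s'-\ln s)\qquad\text{for all }p,s,s'.\tag{1}$$
Condition (1) holds for monomials $\prod_i s_i^{u_i}$ with $u\in K$. It is preserved by positive combinations and maxima. We use four examples.

- **MSA.** Here $K=\operatorname{conv}\{0,me_1,\dots,me_m\}$ and $\kappa=m$. Condition (1) is equivalent to monotonicity together with the MSA.
- **Multilinear costs.** Here $K=[0,1]^m$ and $\kappa=1$. This covers all positive combinations of products of distinct selectivities.
- **Join graphs.** Each predicate refers to one or two tables. For a set $X$ of tables, let $E(X)$ be the set of predicates that refer only to tables in $X$. Let $K$ be the convex hull of $0$, the unit vectors and the indicator vectors of all sets $E(X)$, with $\kappa=1$. Under the usual product formula for cardinalities, this covers weighted sums of sub-join sizes.
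- **Chains without cross products.** This is the previous example for a path of tables, with $X$ restricted to consecutive tables.

Costs that multiply two cardinalities, as for nested-loop joins, are covered by $2K$. This changes $\Psi$ below by a factor of four.

**Designs.** A *design* $\sigma\in(0,\infty)^m$ prescribes a standard error for each log-selectivity. Its price, width and radius are
$$P_s(\sigma)=\sum_i\frac1{s_i\sigma_i^2},\qquad W(\sigma)=\mathbb E\,h(\sigma g),\qquad L(\sigma)=\max_{u\in K}\|\sigma u\|_2 .$$
Both $W$ and $L$ are convex and positively homogeneous. Their formulas are even in each coordinate, so both are nondecreasing. Moreover, $L(\sigma)\ge\kappa\sigma_i$ and $W(\sigma)\ge\kappa\sigma_i/\sqrt{2\pi}$, so the following minima are attained:
$$A(s)=\min_\sigma P_s(\sigma)W(\sigma)^2,\qquad B(s)=\min_\sigma P_s(\sigma)L(\sigma)^2 .$$
Our complexity measure is
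$$\boxed{\ \Psi(s)=\frac{A(s)+B(s)\,\Lambda}{\varepsilon^2}\ }$$

**Standard facts.** We use the following three results.

*Concentration* [15, Theorem 5.6]. If $f$ is $\ell$-Lipschitz, then $\Pr(f(g)>\mathbb Ef(g)+x)\le e^{-x^2/(2\ell^2)}$ for $x>0$.

*Chebyshev's association inequality.* Two nondecreasing functions of one real random variable have nonnegative covariance.

*Change of measure* [16, Lemma 1]. Suppose an algorithm stops almost surely, after $n_i$ samples of predicate $i$. Let kl be the Bernoulli relative entropy. For every event $\mathcal E$ determined by the run,
$$\sum_i\mathbb E_t[n_i]\,\mathrm{kl}(t_i,t_i')\ge \mathrm{kl}\big(\Pr\nolimits_t(\mathcal E),\Pr\nolimits_{t'}(\mathcal E)\big).\tag{2}$$
If $\Pr_t(\mathcal E)\ge1-\eta$ and $\Pr_{t'}(\mathcal E)\le\eta\le1/4$, the right side is at least $(1-2\eta)\ln\frac{1-\eta}\eta\ge\Lambda/4$. The inequality $\mathrm{kl}(p,q)\le (p-q)^2/(q(1-q))$ also gives
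$$\mathrm{kl}(p,pe^x)\le2p\,x^2e^{|x|}\qquad\text{if }pe^x\le1/2.\tag{3}$$

## 4. Algorithm

### 4.1 Main Algorithm

We assume $\varepsilon\le\kappa$. For larger $\alpha$, the algorithm is run with $\varepsilon=\kappa$.

The procedure Wait($i,k$) samples predicate $i$ until it has seen $k$ successes. It draws an independent Exp(1) variable for each sample and returns their sum. It takes $k/t_i$ samples in expectation, and $t_i$ times its output has the Gamma($k,1$) distribution [3].

For $G\sim\text{Gamma}(k,1)$, define the offset $b(k)=\mathbb E[\ln(G/k)\mid G\ge k/4]$. The feasible designs form the bounded convex set
$$\mathcal F=\Big\{\sigma:\ W(\sigma)\le\varepsilon/16,\ \ L(\sigma)\sqrt{2\ln(4/\eta)}\le\varepsilon/16\Big\}.$$

> **Algorithm 1**
>
> 1. For each $i$, set $c_i\gets\text{Wait}(i,1)$.
> 2. Let $\sigma$ minimize $\sum_i c_i/\sigma_i^2$ over $\mathcal F$. Set $k_i\gets\lceil\sigma_i^{-2}\rceil$.
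> 3. For each $i$, set $R_i\gets\text{Wait}(i,k_i)$ and $\hat x_i\gets\ln(k_i/R_i)+b(k_i)$.
> 4. Let $\hat s\in(0,1]^m$ minimize $\|\ln\hat s-\hat x\|$.
> 5. Return BestPlan($\hat s$).

Steps 2 and 4 are convex programs that use neither samples nor the optimizer. We do not count their running time. The minimizer in step 2 is unique by strict convexity.

### 4.2 Calculating Confidence

The following lemma compares a distribution with a Gaussian. Part (a) serves the algorithm, and part (b) serves the lower bound.

**Lemma 1.** *Let $f=e^{-V}$ be a probability density on an interval $I$, with $V$ twice continuously differentiable. Let $T$ be the increasing map that carries the standard normal distribution to $f$, and let $\sigma>0$.*

*(a) If $V''\ge\sigma^{-2}$ on $I$, then $T'\le\sigma$.*

*(b) If $I=\mathbb R$ and $V''\le\sigma^{-2}$, then $T'\ge\sigma$.*

*Proof.* Rescale so that $\sigma=1$. Let $x=T(z)$ and $v=V'(x)$, and note that $T'(z)=\varphi(z)/f(x)$.

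In case (b), Taylor's theorem gives $f(y)\ge f(x)\varphi(y-x+v)/\varphi(v)$ for all $y$. Integrating over $y<x$ and over $y>x$ yields
$$\Phi(z)\ge f(x)\frac{\Phi(v)}{\varphi(v)},\qquad \Phi(-z)\ge f(x)\frac{\Phi(-v)}{\varphi(-v)}.$$
The ratio $\Phi/\varphi$ is increasing. So $f(x)\le\varphi(z)$ follows from the first inequality if $z\le v$, and from the second otherwise.

In case (a), both displayed inequalities are reversed. Then $f(x)\ge\varphi(z)$ follows from the first if $z\ge v$, and from the second otherwise. ∎

**Lemma 2.** *With probability at least $\delta$, we have $\|\ln\hat s-\ln t\|\le\varepsilon/2$.*

*Proof.* Condition on step 1, which fixes $\sigma\in\mathcal F$. The variables $Y_i=\ln(t_iR_i/k_i)$ are independent, with densities proportional to $\exp(k_i(y-e^y))$. The error $Z=\ln t-\hat x$ has coordinates $Z_i=Y_i-b(k_i)$. Let $\mathcal E$ be the event that $Y_i\ge-\ln4$ for all $i$.

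We first bound $\Pr(\mathcal E^c)$. The Chernoff bound for the Gamma distribution gives
$$\Pr(Y_i<-\ln4)\le(e^{3/4}/4)^{k_i}\le e^{-0.6k_i}.$$
The map $g\mapsto h(\sigma g)$ is $L(\sigma)$-Lipschitz, so $\Pr(h(\sigma g)>\varepsilon/8)\le\eta/4$. Put $x_i=1/(8\sigma_i)$. Since $h(\sigma g)\ge\kappa\sigma_ig_i$ and $\varepsilon\le\kappa$, we get $\prod_i\Phi(x_i)\ge1-\eta/4$. Hence
$$\sum_i\Phi(-x_i)\le-\ln(1-\eta/4)\le\eta/3.$$
From $\kappa\sigma_i\le L(\sigma)\le\kappa/16$ we have $x_i\ge2$. Therefore $\Phi(-x_i)\ge\varphi(x_i+1)\ge e^{-3x_i^2}\ge e^{-0.6k_i}$, and $\Pr(\mathcal E^c)\le\eta/3$.

Now condition on $\mathcal E$ as well. The $Z_i$ remain independent and have mean zero. The negative log-density of $Y_i$ has second derivative $k_ie^y\ge(2\sigma_i)^{-2}$ on its support. By Lemma 1(a), we may write $Z_i=T_i(g_i)$ with $0\le T_i'\le2\sigma_i$. For a convex Lipschitz function $\psi$ with right derivative $\psi'$,
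$$\mathbb E\psi(2\sigma_ig_i)-\mathbb E\psi(Z_i)\ \ge\ \mathbb E\big[\psi'(Z_i)\,(2\sigma_ig_i-Z_i)\big]\ \ge\ 0 .$$
The last step holds because both factors are nondecreasing in $g_i$ and the second has mean zero. Replacing one coordinate at a time gives $\mathbb E\,h(\pm Z)\le2W(\sigma)$.

As functions of $g$, both $h(Z)$ and $h(-Z)$ are $2L(\sigma)$-Lipschitz. So each exceeds $\varepsilon/4$ with probability at most $\eta/4$. Altogether, $\|Z\|\le\varepsilon/4$ except with probability $\eta/3+\eta/2<\eta$. Since $t$ is a candidate in step 4, we have $\|\ln\hat s-\ln t\|\le2\|Z\|$. ∎

**Theorem 1.** *Algorithm 1 solves PAO for every $K$-sensitive query and every $t$.*

*Proof.* Let $p$ be the returned plan and let $p^*$ be optimal at $t$. On the event of Lemma 2, condition (1) gives
$$C(p,t)\le e^{\varepsilon/2}C(p,\hat s)\le e^{\varepsilon/2}C(p^*,\hat s)\le e^{\varepsilon}C(p^*,t).\qquad∎$$

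The proof uses (1) only for $t$ and $\hat s$, whose coordinates differ by a factor of at most $\alpha^{1/(2\kappa)}$. As in [1], a local sensitivity assumption is therefore enough.

### 4.3 Checking the Result

In the MSA case, the cube test of [1] protects against a false assumption. In round $j=1,2,\dots$, run steps 1–4 with $\varepsilon_j=2^{1-j}\min(\varepsilon,m)$ and $\eta_j=2^{-j}\eta$. Put
$$lb=\hat s\,e^{-\varepsilon_j/(2m)},\qquad ub=\min(1,\hat s\,e^{\varepsilon_j/(2m)}),\qquad p=\text{BestPlan}(lb).$$
Return $p$ if $C(p,ub)\le\alpha C(p,lb)$.

By Lemma 2, with probability at least $\delta$ the vector $t$ lies between $lb$ and $ub$ in every round. In that case, monotonicity alone makes a returned plan $\alpha$-optimal. If the MSA holds, the test passes in the first round, so the sample bound below changes only by a constant.

## 5. Formal Analysis

### 5.1 Upper Bound

The pilot sees only one success per predicate, so some of the estimates $c_i$ of $1/t_i$ are typically far too small. We show that this costs a factor of at most three, for any $m$.

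**Lemma 3.** *The design chosen in step 2 satisfies $\mathbb E\,P_t(\sigma)\le3\min_{\mathcal F}P_t$.*

*Proof.* We first show that $c_i\sigma_i^{-3}$ is nondecreasing in $c_i$. Let $\tilde c$ arise from $c$ by increasing coordinate $i$, and let $\tilde\sigma$ be its minimizer. Adding the two first-order optimality conditions on the convex set $\mathcal F$ gives
$$\sum_j\big(c_j\sigma_j^{-3}-\tilde c_j\tilde\sigma_j^{-3}\big)(\tilde\sigma_j-\sigma_j)\le0 .$$
The terms with $j\ne i$ are nonnegative, so term $i$ is nonpositive. If $\tilde\sigma_i>\sigma_i$, this yields $\tilde c_i\tilde\sigma_i^{-3}\ge c_i\sigma_i^{-3}$. If $\tilde\sigma_i\le\sigma_i$, the same inequality is immediate.

Now fix all $c_j$ with $j\neq i$, and let $X=t_ic_i\sim\text{Exp}(1)$. By the above, $M=X^{2/3}\sigma_i^{-2}$ is nondecreasing in $X$. The association inequality gives
$$\mathbb E\,\sigma_i^{-2}=\mathbb E[MX^{-2/3}]\le\Gamma(\tfrac13)\,\mathbb EM,\qquad \mathbb E[X\sigma_i^{-2}]=\mathbb E[MX^{1/3}]\ge\Gamma(\tfrac43)\,\mathbb EM .$$
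The two Gamma values have ratio 3. Hence, for every fixed $\tau\in\mathcal F$,
$$\mathbb E\,P_t(\sigma)\le3\,\mathbb E\sum_ic_i\sigma_i^{-2}\le3\,\mathbb E\sum_ic_i\tau_i^{-2}=3P_t(\tau).\qquad∎$$

**Theorem 2.** *For $\varepsilon\le\kappa$, Algorithm 1 takes $O(\Psi(t))$ samples in expectation.*

*Proof.* The expected number of samples is at most $2\sum_i1/t_i+\mathbb E\,P_t(\sigma)$. Since $L(\sigma)\ge\kappa\sigma_i$ for every design, $\sum_i1/t_i\le B(t)/\kappa^2\le B(t)/\varepsilon^2$.

Take a cheapest design for each of the two constraints of $\mathcal F$ separately. Their coordinatewise minimum lies in $\mathcal F$, and its price is at most the sum of their prices. Thus
$$\min_{\mathcal F}P_t\le256\,\big(A(t)+2B(t)\ln(4/\eta)\big)/\varepsilon^2 .$$
Lemma 3 completes the proof. ∎

### 5.2 Lower Bound

In this subsection, $\alpha>1$ is arbitrary, $\delta\ge3/4$, and $\rho=6\varepsilon/\kappa$. Fix $s$ with $s_ie^\rho\le1/2$ for all $i$, and let
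$$Q=\{se^\theta:\|\theta\|_\infty\le\rho\}.$$
We say that a query *needs $n$ samples* if every algorithm that solves PAO at all points of $Q$ takes at least $n$ samples in expectation at some point of $Q$. The algorithm may know $s$ and all cost functions, so optimizer calls give it no further information.

**Lemma 4.** *Some $K$-sensitive query needs $e^{-\rho}B(s)\Lambda/(128\varepsilon^2)$ samples.*

*Proof.* Take two plans whose costs at $se^\theta$ are $\alpha^2$ and $e^{h(\theta)}$. They satisfy (1) because $h$ is nonnegative and subadditive. At $\theta=0$, only the second plan is $\alpha$-optimal. If $h(\theta)\ge4\varepsilon$, only the first is.

Let $\bar n_i$ be the expected number of samples of predicate $i$ at $s$, which we may assume finite. For $\zeta>0$, put $\sigma_i^{-2}=s_i(\bar n_i+\zeta)$. Let $u\in K$ attain $L=L(\sigma)$, and set $\theta_i=4\varepsilon\sigma_i^2u_i/L^2$. Then $h(\theta)\ge\langle u,\theta\rangle=4\varepsilon$ and $0\le\theta_i\le4\varepsilon\sigma_i/L\le\rho$. By (2) and (3),
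$$\frac\Lambda4\le2e^\rho\sum_i\frac{\theta_i^2}{\sigma_i^2}=\frac{32e^\rho\varepsilon^2}{L^2}\le\frac{32e^\rho\varepsilon^2P_s(\sigma)}{B(s)} .$$
Since $P_s(\sigma)=\sum_i(\bar n_i+\zeta)$, letting $\zeta\to0$ proves the claim. ∎

For the width term, we build a query with one plan for each guess $y$ of $\theta$. We scale the plan costs by a linear term, given by a weighted Steiner point of $K$, so that a systematic bias in the guess cannot defeat the bound.

**Lemma 5.** *If $A(s)\ge10^6B(s)$, some $K$-sensitive query needs $\Omega(e^{-\rho}A(s)/\varepsilon^2)$ samples.*

*Proof.* **The optimal design.** Put $w=5\varepsilon$. Let $\tau$ attain $A(s)$, scaled so that $W(\tau)=w$, and let $N=P_s(\tau)=A(s)/w^2$.

The gradient $U(g)=\nabla h(\tau g)$ exists almost surely and lies in $K$. Define $U_i$ everywhere as the right partial derivative. By convexity, it is nondecreasing in $g_i$. Put $\mu=\mathbb E\,U(g)\in K$ and $\beta_i=\mathbb E[U_i(g)g_i]$. Dominated convergence gives $\beta_i=\partial_iW(\tau)$. The partial derivatives of $P_sW^2$ vanish at $\tau$, so
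$$\beta_i\tau_i=w\lambda_i,\qquad\text{where }\lambda_i=\frac1{Ns_i\tau_i^2}\text{ and }\sum_i\lambda_i=1.\tag{4}$$
Define the nonnegative sublinear function
$$\bar h(z)=h(z)-\langle\mu,z\rangle=\max_{u\in K}\langle u-\mu,z\rangle .$$

**The query.** Let $\Theta=\{\theta:\|\theta\|\le1.1w,\ \bar h(-\theta)\le1.1w\}$. This set is compact, and $\|\theta\|_\infty\le\rho$ on it. Choose a finite set $\mathcal Y\subset\Theta$ such that every $\theta\in\Theta$ has some $y\in\mathcal Y$ with $\bar h(\theta-y)\le\varepsilon$. The plans are the points $y\in\mathcal Y$, with
$$\ln C(y,se^\theta)=h(\theta-y)+\langle\mu,y\rangle=\bar h(\theta-y)+\langle\mu,\theta\rangle .$$
The first form shows that (1) holds. The second shows that, for $\theta\in\Theta$, every $\alpha$-optimal plan has $\bar h(\theta-y)\le2\varepsilon=0.4w$.

Suppose an algorithm solves PAO throughout $Q$ with at most $n=e^{-\rho}N/70000$ expected samples. Stop it before it exceeds $100n$ samples, returning an arbitrary plan in that case. By Markov's inequality, it now fails with probability at most $0.26$ at each point of $Q$. We derive a contradiction.

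**The prior.** Let $\tilde\tau$ attain $B(s)$, scaled so that $L(\tilde\tau)=w/100$. By hypothesis, $P_s(\tilde\tau)\le N/100$. Define $\nu_i^{-2}=\tau_i^{-2}+\tilde\tau_i^{-2}$. Then
$$W(\nu)\le w,\qquad L(\nu)\le w/100,\qquad P_s(\nu)\le1.01N .$$
Draw the $\theta_i$ independently from $\mathcal N(0,\nu_i^2)$. Each of $h(\pm\theta)$ and $\bar h(\pm\theta)$ has mean at most $w$ and is $(w/50)$-Lipschitz in the underlying standard Gaussian. Concentration gives
$$\Pr(\theta\notin\Theta)\le3e^{-12.5}<10^{-4},\qquad \mathbb E(\bar h(\theta)-w)_+\le\sqrt{\pi/2}\,\frac w{50}<0.026w .$$

To obtain valid probabilities for all $\theta$, define $\chi(x)=x$ for $x\le\rho$ and $\chi(x)=\rho+\frac13\tanh(3(x-\rho))$ for $x>\rho$. This function is twice continuously differentiable, with $0<\chi'\le1$ and $-3\le\chi''\le0$. Run the algorithm on samples with success probabilities
$$p_i=s_ie^{\chi(\theta_i)}\le\bar p_i:=s_ie^{\rho+1/3}\le0.7 .$$
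For $\theta\in\Theta$, these equal $s_ie^{\theta_i}$. Let $y$ be the output, and put $R=\bar h(\theta-y)$.

**An upper bound on $\mathbb ER$.** We have $R\le0.4w$ except with probability $0.2601$. In every case,
$$R\le\bar h(\theta)+\bar h(-y)\le2.1w+(\bar h(\theta)-w)_+ .$$
Therefore
$$\mathbb ER\le(0.4+2.1\cdot0.2601+0.026)\,w<0.975w.\tag{5}$$

**A lower bound on $\mathbb ER$.** Let $H$ consist of the algorithm's random seed and all its observations. Suppose $H$ contains $n_i$ samples of predicate $i$, of which $k_i$ are successes. The likelihood factorizes even under adaptive sampling. So, given $H$, the $\theta_i$ are independent, with negative log-densities
$$V_i=\frac{\theta_i^2}{2\nu_i^2}-k_i\ln p_i-(n_i-k_i)\ln(1-p_i)+\text{const}.$$
Since $0\le p_i'\le p_i$ and $p_i''\le p_i$, the second derivative of $-\ln(1-p_i)$ is at most $p_i/(1-p_i)^2\le12\bar p_i$. Hence
$$V_i''\le\sigma_i^{-2}:=\nu_i^{-2}+3k_i+12\bar p_in_i .$$
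The design $\sigma$ is determined by $H$. Using $\mathbb Ek_i\le\bar p_i\,\mathbb En_i$, we obtain
$$\mathbb E\,P_s(\sigma)\le1.01N+15e^{\rho+1/3}\cdot100n\le1.04N.\tag{6}$$

Given $H$, Lemma 1(b) lets us write $\theta_i=T_i(g_i)$, with $g$ standard Gaussian and $T_i'\ge\sigma_i$. Since $U(g)\in K$, we have $R\ge\langle U(g)-\mu,\theta-y\rangle$. The output $y$ is fixed given $H$, and $U(g)-\mu$ has mean zero. So $y$ drops out of the expectation:
$$\mathbb E[R\mid H]\ \ge\ \sum_i\mathbb E\big[(U_i(g)-\mu_i)\,T_i(g_i)\,\big|\,H\big]\ \ge\ \sum_i\beta_i\sigma_i .$$
The second step is the association inequality for the nondecreasing functions $\mathbb E[U_i(g)\mid g_i]$ and $T_i(g_i)-\sigma_ig_i$. By (4), Jensen's inequality for $x^{-1/2}$, and (6),
$$\mathbb ER\ \ge\ w\,\mathbb E\sum_i\lambda_i\frac{\sigma_i}{\tau_i}\ \ge\ w\Big(\mathbb E\sum_i\lambda_i\frac{\tau_i^2}{\sigma_i^2}\Big)^{-1/2}=w\Big(\frac{\mathbb E\,P_s(\sigma)}N\Big)^{-1/2}>0.98w .$$
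This contradicts (5). ∎

**Theorem 3.** *Let $K$ be any sensitivity set, let $\delta\ge3/4$, and let $s_i\alpha^{6/\kappa}\le1/2$ for all $i$. Then some $K$-sensitive query needs $\Omega(\alpha^{-6/\kappa}\,\Psi(s))$ samples.*

*Proof.* Apply Lemma 4 if $A(s)\le10^6B(s)\Lambda$. Otherwise apply Lemma 5, whose hypothesis holds because $\Lambda>1$. ∎

For $\varepsilon\le\kappa$, we have $\alpha^{6/\kappa}\le e^6$ and $\Psi(t)\asymp\Psi(s)$ throughout $Q$. Theorems 2 and 3 then match up to a universal constant. Under the MSA, this covers all $\alpha\le e^m$.

The optimality is in the worst case over $K$-sensitive queries, and a particular query can be easier. We have not tuned the constants, and we make no claim of tightness for selectivities close to one.

### 5.3 Explicit Bounds

For a table $v$, define the weighted degree $d_v=\sum_{i\text{ refers to }v}s_i^{-1/2}$. Tables with $d_v=0$ are ignored.

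**Theorem 4.** *Order the predicates so that $s_1\le\dots\le s_m$. Then $\varepsilon^2\Psi(s)$ has the following order.*

| Class | Order of $\varepsilon^2\Psi(s)$ |
|---|---|
| (a) MSA | $m^2\sum_i(\ln i+\Lambda)/s_i$ |
| (b) Multilinear costs | $\big(\sum_is_i^{-1/3}\big)^3+\Lambda\big(\sum_is_i^{-1/2}\big)^2$ |
| (c) Any join graph | $\big(\sum_vd_v^{2/3}\big)^3+\Lambda\big(\sum_is_i^{-1/2}\big)^2$ |
| (d) Chain, no cross products | $\Lambda\big(\sum_is_i^{-1/2}\big)^2$ |

*Proof.* **(a)** Here $L(\sigma)=m\max_i\sigma_i$, so $B=m^2\sum_i1/s_i$. Also $W(\sigma)=m\,\mathbb E\max_i(\sigma_ig_i)_+$.

For the design $\sigma_i^{-2}=\ln(i+1)$, the union bound gives $\Pr(\max_i\sigma_ig_i>x)\le\sum_i(i+1)^{-x^2/2}$. Thus $W=O(m)$ and $A=O\big(m^2\sum_i\ln(i+1)/s_i\big)$.

Conversely, $\mathbb E\max_{i\le j}(g_i)_+\asymp\sqrt{\ln(j+1)}$. So the $j$-th largest coordinate of any design is $O\big(W/(m\sqrt{\ln(j+1)})\big)$. The rearrangement inequality gives the matching lower bound on $A$.

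In the other three cases, $K\subset[0,1]^m$ contains the all-ones vector. Thus $L(\sigma)=\|\sigma\|_2$, and Cauchy–Schwarz gives $B=(\sum_is_i^{-1/2})^2$. It remains to estimate $A$.

**(b)** Here $W(\sigma)=\sum_i\sigma_i/\sqrt{2\pi}$. For positive $r_j$ and $c_j$, Hölder's inequality gives
$$\Big(\sum_jr_j\Big)^2\sum_j\frac{c_j}{r_j^2}\ge\Big(\sum_jc_j^{1/3}\Big)^3,\tag{7}$$
with equality at $r_j=c_j^{1/3}$. Hence $A=(\sum_is_i^{-1/3})^3/(2\pi)$.

**(c)** Put $S=\sum_vd_v^{2/3}$. For the upper bound, number the tables so that $d_1\ge d_2\ge\cdots$. Assign each predicate $i$ to the last table $v(i)$ that it refers to, and set $\sigma_i^2=s_i^{-1/2}d_{v(i)}^{1/3}$. Then $P_s(\sigma)\le S$, and the variances assigned to table $v$ sum to at most $d_v^{4/3}$.

Consider the predicates with $2^k\le v(i)<2^{k+1}$. Their total variance is at most $2^kd_{2^k}^{4/3}$. Which of them lie in $E(X)$ depends only on the first $2^{k+1}$ tables, so there are at most $2^{2^{k+1}}$ possibilities. The expected maximum of $M$ centered Gaussians of variance at most $z^2$ is at most $z\sqrt{2\ln M}$. This group therefore contributes at most $2^{k+1}d_{2^k}^{2/3}$ to $W$.

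Since the $d_v$ are nonincreasing, these contributions sum to at most $4S$. The unit vectors contribute at most $\|\sigma\|_2\le S$. Hence $A\le25S^3$.

For the lower bound, fix any design and put $r_v^2=\sum_{i\text{ refers to }v}\sigma_i^2$. Color the tables red or blue, independently and uniformly. For a blue table $v$, let $I_v$ contain the predicates on $v$ whose other table, if there is one, is red. Put $G_v=\sum_{i\in I_v}\sigma_ig_i$. Let $X$ consist of all red tables and all blue tables with $G_v>0$.

Given the coloring, any $g_i$ with $i$ outside the sets $I_v$ is independent of $X$, so it contributes zero in expectation. Thus
$$W(\sigma)\ge\mathbb E\sum_{i\in E(X)}\sigma_ig_i=\frac1{\sqrt{2\pi}}\,\mathbb E\sum_{v\text{ blue}}\Big(\sum_{i\in I_v}\sigma_i^2\Big)^{1/2}\ge\frac{\sum_vr_v}{4\sqrt{2\pi}} .$$
The last step uses $\sqrt x\ge x/r_v$ for $0\le x\le r_v^2$. Each predicate refers to at most two tables, so Cauchy–Schwarz at each table gives $2P_s(\sigma)\ge\sum_vd_v^2/r_v^2$. Now (7) yields $A\ge S^3/(64\pi)$.

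**(d)** Renumber the predicates along the chain. Every nonzero generator of $K$ is then the indicator vector of an interval, so $h(\sigma g)\le2\max_j|\sum_{i\le j}\sigma_ig_i|$. Doob's $L^2$ maximal inequality gives $W(\sigma)\le4\|\sigma\|_2$. Hence $A\le16B$. ∎

Setting $s_i=a$ gives the table in Section 1. For example, a clique on $n$ tables has $(\sum_vd_v^{2/3})^3\asymp n^5/a\asymp m^{5/2}/a$.

For an example with unequal selectivities, fix $\alpha$ and $\delta$. Let one predicate have selectivity $a\le m^{-3}$, and let the others have constant selectivity. For multilinear costs, Algorithm 1 takes $O(1/a)$ samples, while the baseline takes order $m^2\log m/a$.

### 5.4 Star Queries with a Standard Cost Function

The queries in Theorem 3 are constructed for the proof. We now show that the bound for multilinear costs is already attained by ordinary join ordering.

Consider a fact table joined to an even number $m$ of dimension tables, each of cardinality $1/a\ge4$. A plan is an order $\pi$ in which the dimension tables are joined to the fact table. Its cost is the sum of the join result sizes. Up to the cardinality of the fact table, this is
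$$C(\pi,t)=\sum_{k=1}^m\prod_{j\le k}\frac{t_{\pi(j)}}a .$$

**Theorem 5.** *Let $\varepsilon\le1/50$ and $\delta\ge3/4$. Every algorithm that solves PAO for this query at all $t\in[a/2,2a]^m$ takes $\Omega\big((m^3+m^2\Lambda)/(a\varepsilon^2)\big)$ expected samples at some such $t$.*

*Proof.* Put $\gamma=50\varepsilon/m\le1/m$. Consider $t=ae^{\gamma\xi}$, where $\xi\in\{\pm1\}^m$ and $\xi_{2j}=-\xi_{2j-1}$ for all $j$. Let $n$ be the largest expected number of samples on these instances. Let $\mathrm{pos}(i)$ be the position of table $i$ in $\pi$, and define
$$J(\pi,\xi)=\frac4{m^2}\sum_i\xi_i\,\mathrm{pos}(i)\in[-1,1].$$

The prefix sums of $\xi$ along $\pi$ have average $-mJ/4$. By Jensen's inequality, $C(\pi,t)\ge me^{-\gamma mJ/4}$. The order that puts all negative signs first has prefix sums $-\min(k,m-k)$, with average $-m/4$. Since $e^{-x}\le1-0.78x$ on $[0,1/2]$, its cost is at most $me^{-0.78\gamma m/4}$. So every $\alpha$-optimal plan satisfies
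$$J\ge0.78-\frac{4\varepsilon}{\gamma m}=0.7 .$$

By (3), flipping one sign gives a relative entropy of at most $36a\gamma^2$ per sample of that predicate. No plan is $\alpha$-optimal for both $\xi$ and $-\xi$. So (2) gives $36a\gamma^2n\ge\Lambda/4$, which is the second term of the claim.

For the first term, let $D_j(\xi)$ be the total variation distance between the output distributions for $\xi$ and for $\xi$ with pair $j$ flipped. By (2) and Pinsker's inequality, $\sum_jD_j(\xi)^2\le18a\gamma^2n$. There are $m/2$ pairs, so $\sum_jD_j(\xi)\le3\gamma\sqrt{amn}$.

Now draw $\xi$ uniformly. Pair $j$ contributes $\xi_{2j}(\mathrm{pos}(2j)-\mathrm{pos}(2j-1))$ to the sum defining $J$. Matching each $\xi$ with its flipped version bounds the mean of this contribution by $m\,\mathbb ED_j$. Therefore $\mathbb EJ\le12\gamma\sqrt{an/m}$.

Correctness requires $\mathbb EJ\ge\frac34\cdot0.7-\frac14=0.275$. Hence $n=\Omega(m/(a\gamma^2))=\Omega(m^3/(a\varepsilon^2))$. ∎

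## 6. Conclusion

We characterized the worst-case sample complexity of PAO by the width and radius of the sensitivity set. A pilot with one success per predicate, one further sampling phase and a single optimizer call attain it.
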